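# The Sample Complexity of Pareto Covers: Three Objectives Are Tractable, Four Are Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fixed-confidence identification of an $(\varepsilon_1,\varepsilon_2)$-cover of the Pareto set in a bandit with $K$ arms and $D$ objectives. The known guarantee for this relaxation does not depend on $\varepsilon_2$, and Kone, Kaufmann and Richert left its true cost open. We give an explicit quantity $C^\star$ such that the optimal sample complexity at high confidence is $\Theta(C^\star\log(1/\delta))$, for all means and all scalar or vector tolerances. We then show that the number of objectives decides whether polynomial time suffices to reach it. For $D\le3$, an efficient algorithm loses only a polylogarithmic factor. For $D\ge4$, no efficient algorithm comes within a factor $2^{\log^{1-\xi}K}$, for any $\xi>0$, unless NP has randomized quasi-polynomial algorithms. When $\varepsilon_1\le\varepsilon_2$, inflating $\varepsilon_2$ by a factor $O(\log K)$ removes this barrier in every dimension.

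## 1 Introduction

In a multi-objective bandit, each pull of an arm returns a noisy vector of performances. Pareto Set Identification (PSI) asks for the arms whose mean vector is not beaten in every coordinate by that of another arm. The answer must be correct with probability $1-\delta$ and should use few pulls. A typical application is an early vaccine trial with several immune markers and no agreed ranking among them.

Exact identification spends most of its samples on separating similar arms, although one representative of them would often do. Kone, Kaufmann and Richert [14] therefore introduced $(\varepsilon_1,\varepsilon_2)$-PSI. Each returned arm must be optimal up to $\varepsilon_1$, and each optimal arm must be matched up to $\varepsilon_2$ by a returned arm. Their experiments show large savings from $\varepsilon_2$, but their bound does not involve it. They ask for its effect on the sample complexity, and for the right treatment of vector tolerances.

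We answer both questions and find a further obstacle. When the means are known, a cover is trivial to compute, since the Pareto set is one. But different covers need very different numbers of samples to be certified. From four objectives on, choosing a cheap one is intractable, and every efficient algorithm pays for this in samples.

**Related work.** Auer et al. [2] introduced the gaps for the case $\varepsilon_2=0$. Zuluaga et al. [22] studied the case $\varepsilon_1=\varepsilon_2$ with Gaussian processes. The algorithm APE of [14] finds a cover with $\widetilde O(H\log(1/\delta))$ pulls, where $H$ sums the inverse squares of the gaps of [2], truncated below at $\varepsilon_1$. We know of no instance-dependent guarantee for unstructured bandits that improves with $\varepsilon_2$.

For exact PSI, asymptotically optimal algorithms exist [7, 13]. The one of Crépon et al. [7] takes polynomial time per round in *every* fixed dimension. For problems with several correct answers, Degenne and Koolen [8] show that the easiest answer determines the asymptotic complexity. Their algorithm enumerates the answers, of which there are $2^K$ here, and both [14] and [15] note that this is impractical. We prove that for covers the difficulty is intrinsic. Intractability also appears in the selection of a fixed number of representatives [21], but there the problem is already hard with known means.

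Our sampling scheme follows the explore-then-verify principle of Karnin [12]. Cheng et al. [6] likewise separate certification from discovery for PSI with dueling feedback. Our planning problem is a geometric form of red-blue set cover [3], for which a PTAS is known in the case of unit squares [4]. We credit the other tools where they are used.

**Outline and contributions.** Section 2 defines $C^\star$. Section 3 presents an algorithm built around a *planner*, which chooses the cover to certify. Section 4 gives matching upper and lower bounds, followed by our main result, the threshold between three and four objectives. Section 5 compares $C^\star$ with $H$ on examples. All proofs are in the appendices.

## 2 Problem Setting

There are $K\ge2$ arms with means $\mu_1,\dots,\mu_K\in\mathbb R^D$ and 1-subgaussian marginals. We write $x\prec y$ if $x^d<y^d$ for all $d$. The Pareto set $\mathcal S^\star$ consists of the arms $i$ such that $\mu_i\prec\mu_j$ for no $j$. The tolerances $\varepsilon_1,\varepsilon_2$ belong to $\mathbb R_+^D$, and a scalar stands for a constant vector.

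**Definition 1** ([14]). A set $S\subseteq[K]$ is an *$(\varepsilon_1,\varepsilon_2)$-cover* if no $i\in S$ satisfies $\mu_i+\varepsilon_1\prec\mu_j$ for some $j$, and every $a\in\mathcal S^\star\setminus S$ satisfies $\mu_a\prec\mu_i+\varepsilon_2$ for some $i\in S$.

An algorithm stops after $\tau$ pulls and returns a set $\widehat S$. It is *$\delta$-correct* if $\mathbb P(\tau<\infty,\ \widehat S\text{ is not a cover})\le\delta$ on every instance. It is *efficient* if its total running time is polynomial in $K$, $D$, $\log(1/\delta)$, the number of pulls made so far, and the bit sizes of the tolerances and of the integer parts of the observations. It may be randomized, and it reads observations digit by digit.

Define the *margins*
$$u(i,j):=\max_d(\mu_i^d+\varepsilon_1^d-\mu_j^d),\qquad v(a,i):=\min_d(\mu_i^d+\varepsilon_2^d-\mu_a^d).$$
For scalar tolerances, $u=\mathrm M+\varepsilon_1$ and $v=\varepsilon_2-\mathrm M$, where $\mathrm M(i,j):=\max_d(\mu_i^d-\mu_j^d)$. Each arm outside $\mathcal S^\star$ is strictly dominated by an arm of $\mathcal S^\star$. Hence $S$ is a cover if and only if
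$$u(i,j)\ge0\ \ \text{for all } i\in S,\ j\ne i,\qquad\text{and}\qquad\max_{i\in S}v(a,i)>0\ \ \text{for all } a\notin S.\tag{1}$$

Our gaps depend on the set to be returned. Let
$$\alpha_a(S):=\min_{i\in S\setminus\{a\}}u(i,a)^+,\qquad \beta_a(S):=\begin{cases}\min_{j\ne a}u(a,j)^+&\text{if }a\in S,\\ \max_{i\in S}v(a,i)^+&\text{if }a\notin S,\end{cases}$$
where an empty minimum is $\infty$ and an empty maximum is $0$.

**Definition 2.** The *gap* of arm $a$ is $\Delta_a(S):=\min(\alpha_a(S),\beta_a(S))$. The *cost* of $S$ and the *cover complexity* are
$$C(S):=\sum_{a=1}^K\frac1{\Delta_a(S)^2},\qquad C^\star:=\min_{S\subseteq[K]}C(S).$$

These formulas also make sense for negative tolerances, which the algorithm uses internally.

For $a\notin S$, let $\pi(a)\in S$ maximize $v(a,\cdot)$. The *tests* of $S$ are the margins $u(i,j)$ with $i\in S$, $j\ne i$, and the margins $v(a,\pi(a))$ with $a\notin S$. By (1), $S$ is a cover whenever all its tests are positive.

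**Lemma 1.**

(i) If $r>\Delta_a(S)$, then replacing $\mu_a$ by one of $\mu_a\pm r\mathbf 1$ gives an instance for which $S$ is not a cover.

(ii) Suppose $C(S)<\infty$, and let $r_a$ be the minimum of $\Delta_a(S)$ and of the $\Delta_b(S)$ with $\pi(b)=a$. Then $\sum_ar_a^{-2}\le2C(S)$, and each test involving arms $a$ and $b$ is at least $\max(r_a,r_b)$.

## 3 Pareto Cover Certification

### 3.1 Generic algorithm

A *$\rho$-planner* receives means and tolerances, and returns a set $S$ with $C(S)\le\rho C^\star$ with probability at least $31/32$.

**Algorithm 1: Pareto Cover Certification (PCC).** For $m=1,2,\dots$:

1. Pull each arm $2^m$ fresh times, obtaining empirical means $\hat\mu$. Set $\eta_m:=\sqrt{2^{1-m}\log(64KD)}$.
2. Run the planner on $(\hat\mu,\varepsilon_1-2\eta_m,\varepsilon_2-2\eta_m)$, obtaining $S_m$.
3. With the same inputs, compute $\pi$ and the radii $r_a$ of Lemma 1 for $S_m$. Set $n_a:=\lceil50\,r_a^{-2}\log(64KDm^2/\delta)\rceil$. If the cost is infinite or $\sum_an_a>K2^m$, go to the next phase.
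4. Pull each arm $a$ another $n_a$ times. Evaluate the tests of $S_m$ from these samples only, with the original tolerances. If each test on arms $a,b$ exceeds $(r_a+r_b)/5$, return $S_m$.

We describe PCC in exact arithmetic. All radii used in phase $m$ are at least $(K2^m)^{-1/2}$, so keeping $O(m+\log K)$ fractional digits changes only the constants.

### 3.2 Our instantiations

Exhaustive search is a 1-planner. The following planners make PCC efficient.

**Proposition 1.** There is a polynomial-time $\rho$-planner with

- (a) $\rho=O(\log^{11}K)$ if $D\le3$, for arbitrary vector tolerances;
- (b) $\rho=1$ if $D=2$ and $\varepsilon_1\le\varepsilon_2$ are scalars;
- (c) $\rho=2$ if $\varepsilon_2\le0$, in any dimension.

## 4 Theoretical analysis

We first determine the statistical complexity.

**Theorem 1.** PCC is $\delta$-correct. With a $\rho$-planner, it satisfies, for a universal constant $c$ and every $S\subseteq[K]$,
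$$\mathbb E[\tau]\le c\left(\rho\,C(S)\log\frac{KD\log(3+\rho C(S))}{\delta}+\frac{K\log(KD)}{\min_a\Delta_a(S)^2}+K\right).\tag{2}$$

**Theorem 2.** Consider Gaussian arms with a common covariance $\Sigma\succeq\sigma^2\mathbf 1\mathbf 1^\top$, and suppose $\ell_\delta:=\log\frac1{64K^4\delta}>0$. Every algorithm that is $\delta$-correct on this family satisfies, for all means and all $B>0$,
$$\mathbb P\left(C(\widehat S)\ge B\ \text{ and }\ \tau\le\sigma^2\ell_\delta B/8\right)\le1/4.\tag{3}$$
In particular, $\mathbb E[\tau]\ge\frac3{32}\sigma^2C^\star\ell_\delta$.

The covariance $\mathbf 1\mathbf 1^\top$ is allowed by our model and gives $\sigma^2=1$. So for any means, the optimal sample complexity under the least favorable noise is $\Theta(C^\star\log(1/\delta))$ for small $\delta$, with universal constants. For the identity covariance one has $\sigma^2=1/D$.

Since $\min_a\Delta_a(S)^2\ge1/C(S)$, the bounds match up to the additive $K$ once $\log(1/\delta)\gtrsim K\log(KD)+\log\log(3+C^\star)$. Section 5 shows that an additive term of order $KC^\star$ cannot be avoided.

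Our main result concerns efficient algorithms. Say that an algorithm has *overhead* $\rho(K)$ if, for some polynomial $q$, all instances and all $\delta$, it is $\delta$-correct and
$$\mathbb E[\tau]\le\rho(K)\,C^\star\log(1/\delta)+q(K,C^\star).$$
Some bound on the last term is needed, since otherwise an exhaustive search could be spread over exponentially many pulls. By Theorem 1, constant overhead is achievable when computation is free.

**Theorem 3.**

(i) For $D\le3$ and all tolerances, PCC with the planner of Proposition 1(a) is efficient and has overhead $O(\log^{11}K)$.

(ii) Fix rational scalars $\varepsilon_1\ge0$ and $\varepsilon_2>0$. Fix $D\ge4$ if $\varepsilon_1=0$, and $D\ge5$ otherwise. No efficient algorithm has constant overhead unless $\mathrm{NP}=\mathrm{RP}$. For any $\xi\in(0,1)$, none has overhead $O(2^{\log^{1-\xi}K})$ unless $\mathrm{NP}\subseteq\mathrm{RTIME}(n^{\operatorname{polylog}n})$. Both claims hold even for Gaussian arms with identity covariance.

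Part (ii) excludes every polylogarithmic overhead. By Proposition 1(c), the overhead is constant in all dimensions when $\varepsilon_2=0$, so the barrier comes from the covering relaxation. It can be bypassed by accepting a coarser cover.

**Theorem 4.** Let $D$ be arbitrary, let $0\le\varepsilon_1\le\varepsilon_2$ be scalars, and set $\kappa:=8\lceil\log_2K\rceil+4$. There is an efficient algorithm that is $\delta$-correct for $(\varepsilon_1,\kappa\varepsilon_2)$-PSI and satisfies (2) with $\rho=O(\log^4K)$, the gaps being those of $(\varepsilon_1,\varepsilon_2)$.

**Sketch of proof of Theorem 3.** Returning an arm forces us to sample every arm that nearly dominates it, and several returned arms can share these samples. The arms whose return forces a given precision on arm $a$ essentially form an orthant.

In $\mathbb R^3$, any family of orthants can be covered by boxes so that each orthant meets few boxes. We use one such cover per scale to round a linear program. A bounded number of boxes cuts space into polynomially many pieces, which prevents the losses from multiplying across scales.

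In $\mathbb R^4$, orthants can encode the rows and columns of a grid, hence any bipartite graph. This embeds the Min-Rep problem. By (3), an algorithm that stops early must return a cheap cover, and so a good Min-Rep solution.

## 5 Examples

**The gain from $\varepsilon_2$.** Take $D=2$, $\varepsilon_1=0$ and $K\ge3$. Put one arm at the origin and the others at $(g+j\eta,-g-j\eta)$ for $1\le j<K$, where $K\eta\le g$. Then $H\ge(K-1)/\eta^2$. If $\varepsilon_2\ge3g$, the first arm alone is a cover with all gaps at least $g$, so $C^\star\le K/g^2$. The ratio $H/C^\star$ is unbounded as $\eta\to0$.

**The cost of the search.** Take $D=3$, and let $r$ exceed all coordinates of both tolerances. In the instance $\mu^{(0)}$, arm $K$ is at the origin and arm $j<K$ is at $(Krj,\,Kr(K-j),\,-r)$. The instance $\mu^{(j)}$ is obtained by changing the last coordinate of arm $j$ to $+r$. There, $C^\star\le C([K-1])\le2/r^2$.

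**Proposition 2.** Let the arms be Gaussian with identity covariance, and let $\delta\le1/8$. Every $\delta$-correct algorithm has $\mathbb E[\tau]\ge(K-1)C^\star/32$ on some $\mu^{(j)}$ with $j\ge1$.

## 6 Conclusion and perspective

We have determined the high-confidence sample complexity of Pareto covers up to constants, and located the dimension at which efficient algorithms stop approaching it. The exponent in Theorem 3(i) is far too large for practice, and we do not know whether constant overhead is possible for $D=3$. The case $D=4$ with a fixed $\varepsilon_1>0$ is also open. At moderate confidence APE can beat PCC. Alternating their pulls, each with risk $\delta/2$, retains both guarantees up to a constant.

## A Correctness and sample complexity analysis

### A.1 Proof of Lemma 1

(i) If $r>\alpha_a(S)$, raising $\mu_a$ by $r\mathbf 1$ makes $u(i,a)$ negative for some $i\in S\setminus\{a\}$. If $r>\beta_a(S)$ and $a\in S$, lowering $\mu_a$ makes some $u(a,j)$ negative. If $r>\beta_a(S)$ and $a\notin S$, raising $\mu_a$ makes $v(a,i)$ negative for all $i\in S$. In each case (1) fails.

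(ii) Each term $\Delta_b(S)^{-2}$ is used at most twice in $\sum_ar_a^{-2}$, for $a=b$ and for $a=\pi(b)$. For $i\in S$ and $j\ne i$,
$$u(i,j)\ge\max(\beta_i(S),\alpha_j(S))\ge\max(r_i,r_j).$$
For $a\notin S$, we have $v(a,\pi(a))\ge\Delta_a(S)\ge\max(r_a,r_{\pi(a)})$. ∎

### A.2 Proof of Theorem 1

Call step 4 of phase $m$ *accurate* if each $\mu_a$ is estimated within $r_a/5$ in sup norm. By the subgaussian tail bound and the choice of $n_a$, this fails with conditional probability at most $\delta/(32m^2)$. An accurate step estimates each test on arms $a,b$ within $(r_a+r_b)/5$, so it can only return a cover. Summing over $m$ proves $\delta$-correctness.

Fix $S$ with $C(S)<\infty$, and put $\gamma:=\min_a\Delta_a(S)$. Let $m_0\ge1$ be the smallest integer such that every $m\ge m_0$ satisfies
$$\eta_m\le\gamma/8\qquad\text{and}\qquad K+400\rho\,C(S)\log(64KDm^2/\delta)\le K2^m.\tag{4}$$

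Consider a phase $m\ge m_0$. Given the past, with probability at least $29/32$ we have $\|\hat\mu-\mu\|_\infty\le\eta_m$, the planner succeeds, and step 4 is accurate if it is run. We show that PCC then stops.

Each margin given to the planner lies between the true margin minus $4\eta_m$ and the true margin. For the planner's inputs, $S$ therefore costs at most $4C(S)$, and $S_m$ costs at most $4\rho C(S)$. Lemma 1(ii) and (4) give $\sum_an_a\le K2^m$, so step 4 is run. The true value of each test on arms $a,b$ is at least $\max(r_a,r_b)\ge(r_a+r_b)/2$. Its estimate is at least $3(r_a+r_b)/10$, and $S_m$ is returned.

Phase $m$ uses at most $2K2^m$ pulls. Hence
$$\mathbb E[\tau]\le\sum_{m\ge1}2K2^m(3/32)^{(m-m_0)^+}=O(K2^{m_0}).$$
Either $m_0=1$, or one inequality in (4) fails at $m=m_0-1$.

- If the first fails, then $2^m<128\gamma^{-2}\log(64KD)$.
- If the second fails, then $K2^m\le800\rho C(S)\,(\log(64KD/\delta)+2\log m)$. When $2\log m$ is the larger of the two terms, this forces $m=O(\log(3+\rho C(S)))$.

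In all cases (2) follows. ∎

## B Lower bounds

### B.1 Proof of Theorem 2

Let $N_a$ be the number of pulls of arm $a$, and let $r_s:=2^sB^{-1/2}$ for $0\le s<K$. Fix $a$, $s$ and a sign. Let $\lambda$ be the instance in which $\mu_a$ is shifted by $r_s\mathbf 1$ with that sign, and let $\lambda'$ have the opposite shift. Define
$$E:=\{\tau<\infty,\ \widehat S\text{ is not a cover for }\lambda,\ N_a\le\sigma^2\ell_\delta/r_s^2\}.$$

The assumption on $\Sigma$ implies that $\mathbf 1$ is in its range and that $\mathbf 1^\top\Sigma^\dagger\mathbf 1\le\sigma^{-2}$. The likelihood ratios $L,L'$ of $\lambda,\lambda'$ against $\mu$ at time $\tau$ satisfy
$$LL'=\exp(-N_ar_s^2\,\mathbf 1^\top\Sigma^\dagger\mathbf 1),$$
which is at least $e^{-\ell_\delta}$ on $E$. By the Cauchy–Schwarz inequality,
$$e^{-\ell_\delta/2}\,\mathbb P_\mu(E)\le\mathbb E_\mu[\sqrt{LL'}\,\mathbb 1_E]\le\sqrt{\mathbb P_\lambda(E)\,\mathbb P_{\lambda'}(E)}\le\sqrt\delta.$$
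Thus $\mathbb P_\mu(E)\le1/(8K^2)$. There are $2K^2$ such events, so with probability at least $3/4$ none occurs.

Suppose that none occurs, that $\tau<\infty$, and that $C(\widehat S)\ge B$. Write $\Delta_a:=\Delta_a(\widehat S)$. By Lemma 1(i),
$$\Delta_a<r_s\quad\Longrightarrow\quad N_a>\sigma^2\ell_\delta/r_s^2.$$
If some $\Delta_a<r_0$, then $\tau>\sigma^2\ell_\delta B$. Otherwise, the arms with $\Delta_a\ge r_{K-1}$ contribute at most $KB/4^{K-1}\le B/2$ to $C(\widehat S)$. Every other arm has $r_{s-1}\le\Delta_a<r_s$ for some $s$, so $N_a>\sigma^2\ell_\delta/(4\Delta_a^2)$. Summing gives $\tau>\sigma^2\ell_\delta B/8$, which proves (3).

For the expectation, take $B=C^\star$, or let $B\to\infty$ if $C^\star=\infty$. ∎

### B.2 Proof of Proposition 2

Arm $K$ belongs to every cover for $\mu^{(0)}$, and to no cover for $\mu^{(j)}$ when $j\ge1$. Let $T:=\max_{j\ge1}\mathbb E_j[\tau]$, which we may assume finite, and let $A:=\{\tau\le4T,\ K\notin\widehat S\}$. Then $\mathbb P_j(A)\ge5/8$ and $\mathbb P_0(A)\le1/8$.

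Under $\mu^{(0)}$, some arm $j<K$ is pulled at most $4T/(K-1)$ times on average during the first $4T$ rounds. Each such pull contributes $2r^2$ to the Kullback–Leibler divergence between $\mathbb P_0$ and $\mathbb P_j$. Pinsker's inequality gives $1/2\le8r^2T/(K-1)$. Hence $T\ge(K-1)/(16r^2)\ge(K-1)C^\star/32$. ∎

## C The planner for three objectives

We prove Proposition 1(a). Duplicating a coordinate changes no margin, so we may take $D=3$. Define
$$\omega_i:=\min_{j\ne i}u(i,j),\qquad P:=\{i:\omega_i>0\},\qquad F(S):=\sum_a\big(\alpha_a(S)^{-2}+\beta_a(S)^{-2}\big).$$
Then $C\le F\le2C$, and only subsets of $P$ have finite cost. An *orthant* is a set $\{i\in P:\mu_i\le q\}$. A *box* is a set $\{i\in P:z\le\mu_i\le q\}$.

### C.1 Reduction to weighted orthants

Put $p(a,a):=0$ and $p(a,i):=(v(a,i)^+)^{-2}$ for $i\ne a$.

**Lemma 2.** One can construct a family $\mathcal R$ of weighted *ranges*, consisting of all singletons of $P$ and at most $3K^2$ orthants, such that
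$$G(S):=\sum_{R\in\mathcal R:\,R\cap S\ne\emptyset}w_R+\sum_a\min_{i\in S}p(a,i)$$
satisfies $F(S)\le G(S)\le3F(S)$ for all $S\subseteq P$.

*Proof.* Give the singleton $\{i\}$ weight $\omega_i^{-2}$. Together with the last sum in $G$, this accounts exactly for $\sum_a\beta_a(S)^{-2}$.

Fix $a$. Let $t_1<t_2<\cdots$ be the values of $u(i,a)^{-2}$ for $i\in P\setminus\{a\}$, and put $t_0:=0$. The set $O_s:=\{i\in P:u(i,a)\le t_s^{-1/2}\}$ is an orthant, and
$$\alpha_a(S)^{-2}=\sum_s(t_s-t_{s-1})\,\mathbb 1\{S\text{ meets }O_s\setminus\{a\}\}.\tag{5}$$

If $a\notin P$ or $t_s\le\omega_a^{-2}$, use the range $O_s$ with weight $t_s-t_{s-1}$. This overcharges only when $a\in S$, and then by at most $\omega_a^{-2}$ in total over $s$.

Otherwise, no $i\in O_s\setminus\{a\}$ has $\mu_i\ge\mu_a$, since this would give $\omega_a\le u(a,i)\le u(i,a)\le t_s^{-1/2}$. So $O_s\setminus\{a\}$ is the union of the three orthants $\{i\in O_s:\mu_i^d<\mu_a^d\}$. Give each of them weight $t_s-t_{s-1}$, which overcharges by a factor of at most three. ∎

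### C.2 Covering orthants by boxes

We use two published results.

- *Shallow cuttings* ([19], and [1] for orthants). Consider $n$ sets $\{x\le q\}\subset\mathbb R^3$ with apexes $q$ in general position, and let $1\le h\le2n$. There are $O(n/h)$ points $z\in[-\infty,\infty)^3$, each lying in $O(h)$ of the sets, such that every point $x$ lying in at most $h$ of the sets satisfies $x\ge z$ for one of them.
- *The $\varepsilon$-net theorem* [11]. In a finite set system of bounded VC-dimension, there are $O_\varepsilon(1)$ elements that hit every set containing at least an $\varepsilon$ fraction of the ground set.

**Lemma 3.** Let $\mathcal O$ be a family of $N\le3K^2$ orthants. In polynomial time one can compute a list of boxes covering $\bigcup\mathcal O$ such that each box is contained in a member of $\mathcal O$, and each member of $\mathcal O$ meets $O(\log^2K)$ boxes.

*Proof.* Call a box *admissible* if it is contained in a member of $\mathcal O$. Given positive weights on $\mathcal O$ with total $W$, the *price* of a box is the total weight of the orthants that meet it.

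**Step 1: for any weights, there is an admissible cover of total price at most $\lambda W$, with $\lambda=O(\log K)$.**

Replace an orthant of weight $w$ by $\lceil Nw/W\rceil$ copies. This gives $n\le2N$ copies in all. Raise their apexes slightly into general position, without changing the arms they contain. The *depth* of an arm is the number of copies containing it.

For each power of two $h\le2n$, take a shallow cutting, and fix one of its points $z$. Any copy containing an arm with $\mu_i\ge z$ also contains $z$, and there are $O(h)$ such copies. Each arm with $\mu_i\ge z$ and depth greater than $h/2$ lies in a constant fraction of them. The copies containing a point are those whose apex lies above that point, and these sets form a system of VC-dimension at most 3. By the $\varepsilon$-net theorem, $O(1)$ copies contain all these arms.

Intersect each of these copies with $\{i:\mu_i\ge z\}$. We obtain $O(1)$ admissible boxes, each meeting $O(h)$ copies. Over all $z$, the boxes cover the arms of depth in $(h/2,h]$ and have $O(n)$ incidences with copies. Summing over $h$ and multiplying by $W/N$ proves the claim.

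**Step 2: reweighting, as in [5].**

Start with unit weights. Suppose $k$ arms of $\bigcup\mathcal O$ are uncovered. By Step 1 and averaging, some admissible box covers $g\ge1$ of them at price at most $\lambda Wg/k$. Among the $O(K^6)$ boxes, choose an admissible one of least price per newly covered arm. Append it to the list, and double the weight of each orthant meeting it.

This multiplies $W$ by at most $1+\lambda g/k$. Over the whole process, the ratios $g/k$ sum to at most $1+\log K$. So the final total weight is at most $Ne^{\lambda(1+\log K)}$. An orthant meeting $s$ boxes has final weight $2^s$, whence $s=O(\log^2K)$. ∎

### C.3 Proof of Proposition 1(a)

Assume $C^\star<\infty$. Solve the linear program
$$\min\ \sum_Rw_Ry_R+\sum_{a,i}p(a,i)x_{ai}\quad\text{subject to}\quad\sum_{i\in P}x_{ai}=1,\quad\sum_{i\in R}x_{ai}\le y_R\le1,\quad x\ge0,$$
with constraints for all $a$ and $R$, and with $x_{ai}=0$ when $p(a,i)=\infty$. Its value is at most $\min_SG(S)\le6C^\star$.

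**Filtering, as in [18].** Let $\bar p_a:=\sum_ip(a,i)x_{ai}$ and
$$P_a:=\{i:p(a,i)\le2\bar p_a,\ x_{ai}\ge1/(4K)\}.$$
By Markov's inequality, $\sum_{i\in P_a}x_{ai}\ge1/4$. Restrict $P$ and all ranges to $\bigcup_aP_a$, and discard the empty ranges. Every remaining range has $y_R\ge1/(4K)$. Its *level* $\ell(R):=\lfloor\log_2(1/y_R)\rfloor$ is therefore at most $L:=\lfloor\log_2(4K)\rfloor$. Put $\ell(i):=\max_{R\ni i}\ell(R)$.

**Rounding.** For each $1\le\ell\le L$, apply Lemma 3 to the orthants of $\mathcal R$ of level at least $\ell$. For $\ell\le\ell(i)$, let $Q_\ell(i)$ be the first box of this list that contains $i$, or $\{i\}$ if there is none. In both cases $Q_\ell(i)$ is contained in a range of level at least $\ell$. Hence
$$\sum_{j\in Q_\ell(i)}x_{aj}\le2^{-\ell}\quad\text{for every }a.\tag{6}$$
Toss an independent fair coin for each distinct pair $(\ell,Q_\ell(i))$. Arm $i$ *survives* if its coins at levels $1,\dots,\ell(i)$ all show heads. This has probability $2^{-\ell(i)}$.

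**Each $P_a$ has a survivor with good probability.** We use a second-moment version of the argument of [9]. Let
$$Z:=\sum_{i\in P_a}x_{ai}2^{\ell(i)}\,\mathbb 1\{i\text{ survives}\},$$
so that $\mathbb EZ\ge1/4$. Let $s(i,j)$ be the number of coins shared by $i$ and $j$. It is at most the highest level at which they share one. By (6),
$$\mathbb EZ^2=\sum_{i,j\in P_a}x_{ai}x_{aj}2^{s(i,j)}\le\sum_{i\in P_a}x_{ai}\Big(1+\sum_{\ell=1}^{\ell(i)}2^\ell\sum_{j\in Q_\ell(i)}x_{aj}\Big)\le(L+1)\,\mathbb EZ.$$
Therefore $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge1/(4(L+1))$.

**Each range rarely has a survivor.** A singleton $R$ has one with probability at most $2^{-\ell(R)}\le2y_R$.

Now let $R$ be an orthant of level $h$. It meets at most $b=O(\log^3K)$ boxes from the lists $1,\dots,h$. For $i\in R$, the sequence $(Q_1(i),\dots,Q_h(i))$ is determined by which of these boxes contain $i$. On each axis, $b$ intervals give at most $2b+1$ membership patterns. So at most $(2b+1)^3$ sequences occur.

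A survivor in $R$ requires all $h$ coins of one such sequence to show heads. This has probability at most $(2b+1)^32^{-h}\le2(2b+1)^3y_R$.

**Conclusion.** Repeat the coin tosses $T:=\lceil4(L+1)\log(64K)\rceil$ times, and let $S$ be the set of all survivors. With probability at least $63/64$, $S$ meets every $P_a$, and then $\sum_a\min_{i\in S}p(a,i)\le2\sum_a\bar p_a$. By Markov's inequality, with probability at least $63/64$ the ranges meeting $S$ have total weight at most $128\,T(2b+1)^3\sum_Rw_Ry_R$. When both events hold,
$$C(S)\le G(S)=O(\log^{11}K)\,C^\star.\qquad∎$$

Together with Theorem 1, this proves Theorem 3(i).

## D Hardness from four objectives on

A *Min-Rep* instance is a bipartite graph on $n$ vertices, with at least one edge, whose sides are partitioned into blocks $X_1,X_2,\dots$ and $Y_1,Y_2,\dots$. A pair $(s,t)$ is *linked* if some edge joins $X_s$ to $Y_t$. A vertex set is *feasible* if it contains both ends of such an edge for every linked pair. Let $\mathrm{opt}\ge2$ be the least size of a feasible set.

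Approximating $\mathrm{opt}$ within any constant is NP-hard. For every $\xi>0$, approximating it within $2^{\log^{1-\xi}n}$ is NP-hard under deterministic quasi-polynomial reductions [16, 20].

### D.1 Embedding Min-Rep

**Lemma 4.** Fix $D,\varepsilon_1,\varepsilon_2$ as in Theorem 3(ii). From a Min-Rep instance one can compute, in polynomial time, the means of $K\le2n^3$ arms and a number $W=n^{\Theta(1)}$ such that:

- (a) $C^\star\le W\,\mathrm{opt}$;
- (b) from any $S$ of finite cost one can compute in polynomial time a feasible vertex set of size $O(C(S)/W)$.

*Proof.* Scaling the means and tolerances together multiplies all costs by a constant. Duplicating coordinates does not change the costs. It therefore suffices to treat the two cases below. In both, edges are grid points and vertices are rows and columns, an encoding that also appears in [17].

**Case 1: $D=4$, $\varepsilon_1=0$, $\varepsilon_2=4$.** On each side, give the vertices of block $s$ distinct positions $z_x\in[10s,10s+1)$ that are multiples of $1/n$. Write $\langle z\rangle:=(z,-z)$ and $\top:=(20n,20n)$. Create the following arms. The vertex and guard arms of the $Y$ side are defined by swapping the two coordinate pairs.

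| Type | Created for each | Copies | Mean |
|---|---|---|---|
| edge | edge $xy$ | 1 | $(\langle z_x\rangle,\langle z_y\rangle)$ |
| vertex | vertex $x$ | $n^2$ | $(\langle z_x\rangle,\top)-n^{-2}\mathbf 1$ |
| guard | block $X_s$ | 1 | $(\langle10s+3\rangle,\top)$ |
| demand | linked pair $(s,t)$ | 2 | $(\langle10s-2\rangle,\langle10t-2\rangle)$ |

The largest coordinate of $\langle z\rangle-\langle z'\rangle$ is $|z-z'|$. This gives the following facts.

- If $i$ is an edge arm and $j$ is a vertex arm of one of its endpoints, then $u(i,j)=n^{-2}$.
- In every other case where $i$ is an edge or guard arm and $j\ne i$, we have $u(i,j)\ge1/n$.
- Each vertex or edge arm $a$ has $v(a,i)\ge1$ for some guard $i$.
- A demand arm $a$ has $v(a,i)\ge1$ for each edge arm $i$ of its linked pair. It has $v(a,i)<0$ for all other edge arms and for all guards.

Take an optimal vertex set. Let $S$ consist of all guards and, for each linked pair, one edge with both ends in this set. At most $n^2\,\mathrm{opt}+n^2/4$ arms have gap $n^{-2}$, and the others have gap at least $1/n$. Hence
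$$C(S)\le n^6(\mathrm{opt}+1/4)+2n^5\le2n^6\,\mathrm{opt},$$
which is (a) with $W=2n^6$.

Conversely, a set $S$ of finite cost contains no arm that has an identical copy, since the margin $u$ between the two is zero. So $S$ consists of edge and guard arms. To cover the demands, it must contain an edge of every linked pair. The set $V$ of endpoints of its edges is thus feasible, and the vertex arms of $V$ contribute $n^6|V|$ to $C(S)$. This proves (b).

**Case 2: $D=5$, $\varepsilon_1\ge0$, $\varepsilon_2=3$.** On each side, give the blocks pairwise disjoint intervals $[l_s,h_s]$. Give the vertices of each block distinct positions $z_x$ in the interior of its interval. Choose all these numbers among the multiples of $n^2$ in $[0,3n^3]$, and put $U:=10n^4$. The $Y$ side is again symmetric.

| Type | Created for each | Mean |
|---|---|---|
| edge | edge $xy$ | $(\langle z_x\rangle,\langle z_y\rangle,2)$ |
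| vertex | vertex $x$ and $k\in[n^2]$ | $(\langle z_x\rangle,U+kn^2,U-kn^2,0)$ |
| demand | linked pair $(s,t)$ | $(l_s,-h_s,l_t,-h_t,4)$ |

Let $S$ consist of all vertex arms and, for each linked pair, one edge within an optimal vertex set. For $i\in S$ and $j\ne i$ we have $u(i,j)\ge n^2$, except that $u(i,j)=2+\varepsilon_1$ from an edge arm to the vertex arms of its endpoints.

Each unchosen edge arm is covered with margin $v=1$ by a vertex arm of one of its endpoints. Each demand arm is covered with margin $v=1$ by its chosen edge. Thus
$$C(S)\le n^2\,\mathrm{opt}/4+n^2/2+K/n^4\le n^2\,\mathrm{opt},$$
which is (a) with $W=n^2$.

Conversely, let $a$ be a demand arm. We have $\mathrm M(a,i)\ge4$ for every $i\ne a$ other than the edge arms of its linked pair. So a set $S$ of finite cost contains $a$ or one of these edge arms.

Let $V$ be the set of vertices all of whose vertex arms $j$ have $\alpha_j(S)\le4+\varepsilon_1$. An edge arm in $S$ puts both of its endpoints in $V$. A demand arm in $S$ puts both of its blocks in $V$. Hence $V$ is feasible, and $C(S)\ge n^2|V|/(4+\varepsilon_1)^2$. ∎

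### D.2 Proof of Theorem 3(ii)

Suppose an efficient algorithm has overhead $\rho=\rho(K)$, where $1\le\rho=O(K)$ and the polynomial $q$ is nondecreasing. Apply Lemma 4, and give the arms identity covariance. Choose $\delta$ so that $\log(1/\delta)$ is polynomial in $n$ and exceeds both $q(K,Wn)/W$ and $2\log(64K^4)$. Then
$$\mathbb E[\tau]\le2\rho W\,\mathrm{opt}\,\log(1/\delta)\le4\rho W\,\mathrm{opt}\,\ell_\delta.$$
By Markov's inequality, $\tau\le16\rho W\,\mathrm{opt}\,\ell_\delta$ with probability at least $3/4$.

Now apply (3) with $\sigma^2=1/D$ and $B=128D\rho W\,\mathrm{opt}$. With probability at least $1/2$, the algorithm stops within $16\rho Wn\ell_\delta$ pulls and returns a set of cost less than $B$. By Lemma 4(b), this set yields a feasible vertex set of size $O(\rho\,\mathrm{opt})$.

We can simulate this many pulls in polynomial time, because the polynomially many Gaussian digits that the algorithm reads can be generated within total variation distance $1/10$. This gives a randomized $O(\rho)$-approximation for Min-Rep. Feasibility can be checked, so the resulting procedure for the gap problem has one-sided error. Since $K\le2n^3$, both claims follow from the hardness of Min-Rep. ∎

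## E Planners for the other cases

We keep the notation $\omega_i$, $P$ and $F$ from the start of Appendix C, now in any dimension, and assume $C^\star<\infty$.

**Lemma 5.** If $\varepsilon_1\le\varepsilon_2$ are real scalars, some minimizer of $C$ is contained in $\mathcal S^\star$.

*Proof.* Let $C(S)<\infty$, and suppose $i\in S$ is strictly dominated by $j\in\mathcal S^\star$. Then $\Delta_i(S)$ and $\Delta_j(S)$ are at most $u(i,j)<\varepsilon_1$. Put $S':=(S\setminus\{i\})\cup\{j\}$.

Since $\mu_j\ge\mu_i$, the gaps of the arms other than $i$ and $j$ do not decrease. Moreover,
$$\alpha_j(S')\ge\alpha_j(S),\qquad\beta_j(S')\ge\varepsilon_1,\qquad\alpha_i(S')\ge\min(\alpha_i(S),\varepsilon_1),\qquad\beta_i(S')\ge\varepsilon_2\ge\varepsilon_1.$$
So no gap decreases. Repeat until $S\subseteq\mathcal S^\star$. ∎

### E.1 Proof of Proposition 1(b) and (c)

(b) Sort all arms by $\mu^1-\mu^2$. Along $\mathcal S^\star$, the first coordinate is then nondecreasing and the second is nonincreasing. If $i\in\mathcal S^\star$ comes after $a$, then $\mathrm M(i,a)=\mu_i^1-\mu_a^1$ and $\mathrm M(a,i)=\mu_a^2-\mu_i^2$. Both are nondecreasing as $i$ moves away from $a$. The situation before $a$ is symmetric.

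For $S\subseteq\mathcal S^\star$, the gap $\Delta_a(S)$ therefore depends only on whether $a\in S$ and on the nearest member of $S\setminus\{a\}$ on each side. So $C(S)$ is a sum of terms, each depending on at most three consecutive members of $S$. Dynamic programming minimizes it in polynomial time, and Lemma 5 shows that the minimum is $C^\star$.

(c) If $\varepsilon_2\le0$, finite cost requires $\mathcal S^\star\subseteq S\subseteq P$. For such sets, $\beta_a(S)$ depends only on whether $a\in S$, because $\max_iv(a,i)$ is attained in $\mathcal S^\star$. Include every arm whose exclusion has infinite cost. By (5), $F$ is a submodular function of the remaining choices, so it can be minimized in polynomial time [10]. Finally, $C\le F\le2C$. ∎

### E.2 Proof of Theorem 4

Let $h:=\lceil\log_2K\rceil$.

**Lemma 6.** Let $\varepsilon_1\le\varepsilon_2$ be real scalars, and let $\theta>0$ be at least $\max(\varepsilon_2,|\varepsilon_1|)$. In polynomial time one can compute a set $T$ whose cost at tolerances $(\varepsilon_1,(8h+3)\theta)$ is $O(h^4)\,C^\star$, where $C^\star$ refers to $(\varepsilon_1,\varepsilon_2)$.

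*Proof.* Put $P^\star:=P\cap\mathcal S^\star$, and let $S\subseteq P^\star$ be optimal (Lemma 5). Define the balls
$$B_t(a):=\{i\in P^\star:\mathrm M(a,i)\le t\theta\},\qquad B_t(A):=\bigcup_{a\in A}B_t(a).$$
The function $\mathrm M$ satisfies the triangle inequality, and $S$ meets every $B_1(a)$. Each $i\in P^\star$ has $\beta_i(S)\le\max(\omega_i,\theta)$, so
$$\sum_{i\in P^\star}\max(\omega_i,\theta)^{-2}\le C^\star.\tag{7}$$

Let $f(A):=\sum_a\max(\alpha_a(A),\theta)^{-2}$, so that $f(S)\le C^\star$. We claim that for $A\subseteq P^\star$ and $A'\subseteq B_t(A)$,
$$f(A')\le(t+1)^2(f(A)+C^\star).\tag{8}$$
Indeed, suppose $\alpha_a(A')=u(i',a)$ with $i'\in B_t(i)$ and $i\in A$. If $a\ne i$, then $\alpha_a(A)\le t\theta+\alpha_a(A')$. If $a=i$, then $\omega_a\le u(a,i')\le(t+1)\theta$, and we charge the term of $a$ to (7).

**Step 1: margins larger than $\theta$.** For $1\le t\le h$, call $B_t(a)$ *good* if $|B_{t-1}(i)|\ge|B_t(a)|/2$ for all $i\in B_1(a)$. A ball that is not good contains a nonempty ball of radius $t-1$ and less than half its size. This cannot happen $h$ times in succession, so every $B_h(a)$ contains a good ball.

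Over $x\in[0,1]^{P^\star}$, minimize $\int_0^1f(\{i:x_i\ge s\})\,ds$ subject to $\sum_{i\in B}x_i\ge|B|/2$ for every good ball $B$. Expanding $f$ as in (5) shows that this is a linear program.

The indicator of $B_h(S)$ is feasible, because a good ball $B_t(a)$ contains $B_{t-1}(i)$ for any $i\in S\cap B_1(a)$. Let $x$ be optimal and $T_1:=\{i:x_i\ge1/2\}$. Then $T_1$ meets every good ball, hence every $B_h(a)$. By monotonicity of $f$ and (8),
$$f(T_1)\le2f(B_h(S))=O(h^2)\,C^\star.$$

**Step 2: margins at most $\theta$.** For $i\in P^\star$, let
$$\mathcal N_i:=\{a\ne i:u(i,a)\le\theta\},\qquad c(A):=\sum_{i\in A}\sum_{a\in\mathcal N_i}u(i,a)^{-2}.$$
We first show that some $T^\circ\subseteq S$ meets every $B_{3h+1}(a)$ and has $c(T^\circ)\le(h+1)C^\star$.

Start with $S$ as the active set. In each round, take a maximal matching among the active pairs $i,i'$ with $\mathcal N_i\cap\mathcal N_{i'}\ne\emptyset$. The unmatched arms have disjoint sets $\mathcal N_i$, so their total $c$-cost is at most $\sum_a\alpha_a(S)^{-2}\le C^\star$. Move them to $T^\circ$.

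Replace each matched pair by one arm of $S\cap B_1(a)$, where $a\in\mathcal N_i\cap\mathcal N_{i'}$. This arm lies in $B_3(i)\cap B_3(i')$, because $\mathrm M(i,a)$ and $\mathrm M(i',a)$ are at most $2\theta$. The active set at least halves in each round. So there are at most $h+1$ rounds, of which at most $h$ make replacements. This gives $T^\circ$.

The greedy algorithm for weighted set cover, whose ratio is $1+\log K$, therefore finds $T\subseteq B_{3h+1}(T_1)$ that meets $B_{3h+1}(j)$ for all $j\in T_1$ and has $c(T)=O(h^2)\,C^\star$. This set meets every $B_{4h+1}(a)$. By (8), $f(T)=O(h^4)\,C^\star$.

**Step 3: the cost of $T$.** Splitting the margins at $\theta$ and using (7),
$$\sum_a\alpha_a(T)^{-2}\le f(T)+c(T),\qquad\sum_{i\in T}\omega_i^{-2}\le C^\star+c(T).$$

It remains to bound the covering terms. Let $a\notin T$. Let $b\in[K]$ minimize $\mathrm M(a,b)$, and put $g:=-\mathrm M(a,b)\ge0$. Take $i\in T\cap B_{4h+1}(b)$, so that $\mathrm M(a,i)\le(4h+1)\theta-g$. At the enlarged tolerance, the covering margin of $a$ is at least $(4h+2)\theta+g$.

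This is at least $\beta_a(S)$. Indeed, $\beta_a(S)\le\varepsilon_2+g$ if $a\notin S$, and $\beta_a(S)\le u(a,i)\le(4h+2)\theta$ if $a\in S$. So the covering terms sum to at most $C^\star$. ∎

*Proof of Theorem 4.* Run PCC with the following planner in step 2. If $\varepsilon_2-2\eta_m\le0$, use Proposition 1(c). Otherwise $|\varepsilon_1-2\eta_m|\le\varepsilon_2$, and we apply Lemma 6 to the lowered tolerances with $\theta=\varepsilon_2$. In steps 3 and 4, replace $\varepsilon_2$ by $\kappa\varepsilon_2$.

Costs are nonincreasing in the tolerances, and in the second case $\kappa\varepsilon_2-2\eta_m\ge(8h+3)\theta$. In both cases, the cost computed in step 3 is thus at most $O(h^4)$ times the optimal cost for the inputs of step 2. This is the only property of the planner used in Appendix A.2, so that proof applies with $\rho=O(\log^4K)$. ∎
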